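# Recovering Joint Probability from Pairwise Marginals: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim and Fu proposed recovering the joint probability mass function (PMF) of discrete random variables from pairwise marginals by coupled nonnegative matrix factorization (NMF). Their recoverability theorem assumes that two stacks of conditional PMFs are *sufficiently scattered*. We prove it from first principles in about half a page. One trace identity identifies both stacks and the latent prior, and no NMF uniqueness theorem is used.

Two definitions of "sufficiently scattered" are in use, and the choice matters here. Under the original definition, we prove the theorem for every positive prior, with weaker hypotheses. Under the relaxed definition printed by Ibrahim and Fu, the theorem is false. We give a counterexample and show that the statement still holds for almost every prior. As a supplement, we give a self-contained finite-sample analysis of their Gram–Schmidt-like algorithm.

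## 1 Introduction

Many tasks in signal processing and learning become routine once the joint PMF of the variables is known. However, $N$ variables with $I$ values each have $I^N$ joint outcomes, far too many to estimate by counting. Kargas *et al.* [2] addressed this by fitting a latent class model to three-dimensional marginals. Ibrahim and Fu [1], building on work in crowdsourcing [4], reduced the requirement to pairwise marginals. Their main result, the recoverability theorem [1, Thm. 2], says that every exact fit of the pairwise marginals returns the true joint PMF.

The argument in [1] absorbs the prior into one factor and invokes the NMF uniqueness theorem of Huang *et al.* [3]. It then removes a scaling ambiguity and recovers the prior by inverting a Khatri–Rao product. The difficult step is thus delegated to [3]. The reduction also has a gap, because absorbing the prior can destroy the hypothesis of [3] (see Sec. 3.2).

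Later results do not cover this setting. Saha *et al.* [6, Thm. 4.2] allow a middle factor between two sufficiently scattered matrices, but they identify only the fits that minimize its determinant. The two-way uniqueness criteria of Vandermeulen [7, Prop. 6] and of Wang and Yuan [8, Thm. 5] apply to every fit. On finite alphabets, however, they require the stronger condition that both factors be separable.

**Contributions.**

- **A direct proof of recoverability.** Any competing model expresses the number $1$ as an average of inner products of vectors in the unit ball. Each inner product must then equal $1$, which identifies the model (Theorem 1).
- **The role of the definition.** With the definition printed in [1], the recoverability theorem is false (Proposition 1). We prove it in full under the definition of [3], [4]. Under the printed definition, we prove it for all priors outside finitely many hyperplanes.
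- **A short finite-sample analysis.** We prove a version of [1, Thm. 3], including the robustness result that [1] imports. It differs from the original in two respects, stated in Remark 3.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones vector and $e_f$ for a coordinate vector. The sets $\operatorname{cone}(X)$ and $\operatorname{conv}(X)$ are generated by the columns of $X$. A *stack* is a vertical concatenation.

## 2 Background

Let $Z_1,\dots,Z_N$ be independent given a latent variable with $F$ values. Their joint PMF is

$$
\Pr(i_1,\dots,i_N)=\sum_{f=1}^F\lambda(f)\prod_{n=1}^N A_n(i_n,f),\tag{1}
$$

where $\lambda$ and the columns of each $A_n\in\mathbb R^{I_n\times F}$ are PMFs. With $D=\operatorname{Diag}(\lambda)$, the marginal of $(Z_j,Z_k)$ is $X_{jk}=A_jDA_k^\top$.

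The coupled NMF problem of [1] asks for a PMF $\widehat\lambda\in\mathbb R^F$ and matrices $\widehat A_n$ whose columns are PMFs, such that

$$
X_{jk}=\widehat A_j\widehat D\widehat A_k^\top\quad\text{for all available pairs }(j,k),\qquad \widehat D=\operatorname{Diag}(\widehat\lambda).\tag{2}
$$

We say that (2) *recovers the model* if every solution satisfies $\widehat A_n=A_n\Pi$ for all $n$ and $\widehat\lambda=\Pi^\top\lambda$, with a single permutation matrix $\Pi$. Every solution then yields the joint PMF (1).

## 3 Proposed Approach

### 3.1 Preliminaries: Sufficiently Scattered Matrices

Let $\mathcal C=\{x\in\mathbb R^F:\mathbf 1^\top x\ge\sqrt{F-1}\,\|x\|\}$.

**Definition 1.** For a matrix $U\ge0$ with $F$ columns, we consider three conditions.

- **(S)** $\mathcal C\subseteq\operatorname{cone}(U^\top)$.
- **(B)** If $Ut\ge0$ and $\|t\|=\mathbf 1^\top t=1$, then $t\in\{e_1,\dots,e_F\}$.
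- **(O)** If $Q$ is orthogonal and $\operatorname{cone}(U^\top)\subseteq\operatorname{cone}(Q)$, then $Q$ is a permutation matrix.

In [3] and [4], on which the proof in [1] relies, *sufficiently scattered* means (S) and (B). The definition printed in [1] is (S) and (O), a relaxation introduced in [9]. See [10] for a comparison.

### 3.2 Challenges

Let $\mathcal S_1,\mathcal S_2$ be disjoint sets of variables, and let $U$ and $V$ stack the corresponding matrices $A_n$. The marginals between the two sets form the block matrix

$$
\widetilde X=[X_{jk}]_{j\in\mathcal S_1,\,k\in\mathcal S_2}=UDV^\top .
$$

The proof in [1] treats $VD$ as sufficiently scattered whenever $V$ is. But $\mathbf 1\in\mathcal C$, so (S) for $VD$ forces $D^{-1}\mathbf 1\in\operatorname{cone}(V^\top)$. This holds for all positive priors only if $\operatorname{cone}(V^\top)$ is the whole nonnegative orthant, that is, only if $V$ is separable.

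We leave $D$ in the middle. This avoids the gap, and the identity $\operatorname{tr}D=1$ then drives the proof.

### 3.3 Recoverability Analysis

**Theorem 1 (Recoverability).** *Let $\lambda(f)>0$ for all $f$, and assume the following:*

1. *$U$ and $V$ satisfy* (S).
2. *$X_{jk}$ is available for all $j\in\mathcal S_1$ and $k\in\mathcal S_2$.*
3. *For each $j\notin\mathcal S_1\cup\mathcal S_2$, the stack $G_j$ of those $A_r$, $r\in\mathcal S_1\cup\mathcal S_2$, for which $X_{rj}$ or $X_{jr}$ is available has rank $F$.*

*If $U$ satisfies* (B), *then* (2) *recovers the model.*

The proof is in Appendix A. Hypothesis 3 is what conditions (iii) and (iv) of [1, Thm. 2] supply in the proof there. Theorem 1 therefore contains that theorem under the original definition, and it needs (B) for only one stack.

**Remark 1.** The ingredients have precedents. Combining a trace with the Cauchy–Schwarz inequality goes back to [3], where it shows that a simplicial cone between $\mathcal C$ and its dual has orthogonal generators. Using column sums to place a change of basis in the unit ball comes from minimum-volume NMF [5], [6]. The final cancellation for the remaining variables is as in [1].

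The simplification comes from taking the trace of the prior itself. This removes the reduction to NMF, the simplicial cones, the orthogonality lemma, the scaling ambiguity and the Khatri–Rao step.

Under the printed definition, the statement of [1] fails.

**Proposition 1.** *There are two models with $N=F=3$ that have the same pairwise marginals and different joint PMFs. One of them satisfies every hypothesis of* [1, Thm. 2], *with "sufficiently scattered" read as* (S) *and* (O).

The proof of Theorem 1 also shows that such failures are exceptional.

**Corollary 1.** *Drop* (B) *from Theorem 1. Then* (2) *still recovers the model in each of these cases:*

- *(a) $U$ satisfies* (O) *and $\lambda$ is uniform.*
- *(b) $\lambda$ lies outside a finite union of hyperplanes through the origin that depends only on $U$.*

Both statements are proved in Appendix B. Part (b) covers almost every prior and does not need (O).

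## 4 Algorithms and Performance Analyses

This section is a supplement. Theorem 1 does not depend on it.

### 4.1 Gram–Schmidt-like Initialization

The *successive projection algorithm* (SPA) selects $F$ of the given points $x_q$. At each step, it takes a point farthest from the span of those already selected.

**Lemma 1.** *Let $W=[w_1,\dots,w_F]$ have rank $F$, extreme singular values $\sigma\le K$, and condition number $\kappa=K/\sigma$. Suppose that every $x_q$ is within $\nu$ of $\operatorname{conv}(W)$ and every $w_f$ is within $\nu$ of some $x_q$. After relabeling the columns of $W$, the selected points $y_1,\dots,y_F$ satisfy*

$$
\max_f\|y_f-w_f\|\le
\begin{cases}
65\,\kappa^2\nu,&\text{if }\nu\le\sigma/(256\sqrt F\kappa),\\
513\sqrt F\,\kappa^2\nu,&\text{for every }\nu.
\end{cases}
$$

The proof is in Appendix C.

**Remark 2.** The $O(\kappa^2\nu)$ bound is due to Gillis and Vavasis [11], whose noise threshold has $\kappa^2$ where ours has $\kappa$. Geometric analyses appear in [12] and [13]. In particular, [13] uses the midpoint estimate that we use, and it obtains a threshold of order $\sigma/\kappa$ when $F=2$.

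### 4.2 Performance Analysis of CNMF-SPA

Let $I_n=I$ for all $n$, and let $W$ stack $A_1,\dots,A_M$. We have $S$ independent samples, and each entry is observed independently with probability $p$. Let $\widehat X_{jk}$ be the empirical PMF of the samples in which both $Z_j$ and $Z_k$ are observed.

The CNMF-SPA algorithm [1] normalizes the columns of $[\widehat X_{jk}]_{j\le M<k}$ in $\ell_1$ and runs SPA. It then normalizes each block of each selected column to obtain $\widehat A_1,\dots,\widehat A_M$.

Index the columns by $q=(k,i)$ with $k>M$, and assume that every symbol has positive probability. Let $h_q\in\mathbb R^F$ be the posterior PMF of the latent variable given $Z_k=i$.

**Theorem 2.** *Let $\varepsilon,\eta>0$ and $0<\delta<1$, and let $W$ have rank $F$. If $\varepsilon<1$, assume that*

$$
\min_q\|h_q-e_f\|\le\varepsilon/\sqrt F\quad\text{for every }f.\tag{3}
$$

*With probability at least $1-\delta$, the following holds. If all columns of all $\widehat X_{jk}$, $j\le M<k$, have $\ell_1$ norm at least $\eta$, then for a single permutation matrix $\Pi$,*

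$$
\max_{m\le M}\|\widehat A_m\Pi-A_m\|=O\big(\kappa^2(W)\sqrt F\,\zeta\big),\qquad
\zeta=\max\Big\{\sigma_{\max}(W)\,\varepsilon,\ \frac{M\sqrt{I\log(N/\delta)}}{\eta p\sqrt S}\Big\}.
$$

*The implied constant is absolute.*

*Moreover, suppose as in* [1, Assumption 1] *that the rows of the $A_k$, $k>M$, are positive multiples of independent uniform points of the probability simplex. Put $\beta=\max_f\lambda(f)/\min_f\lambda(f)$. For $\varepsilon<1$, condition* (3) *holds with probability at least $1-\delta$ provided that*

$$
(N-M)I\ge(2\beta\sqrt F/\varepsilon)^{F-1}\log(F/\delta).\tag{4}
$$

The proof is in Appendix D.

**Remark 3.** Theorem 2 needs none of the restrictions on $S$, $p$ and $\varepsilon$ in [1, Thm. 3]. It is weaker than that statement in two respects.

- It has $\log(N/\delta)$ in place of $\log(1/\delta)$. This pays for a union bound over pairs, which the proof in [1] omits.
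- The condition on $N$ in [1] implies (4) once its hidden constant may depend on the vector $\lambda$, and hence on $F$. Some dependence on $\lambda$ is unavoidable, since the samples say nothing about a class of probability zero.

## 5 Conclusion

Keeping the prior between the two factors reduces recoverability to the equality case of the Cauchy–Schwarz inequality. The resulting proof is self-contained and closes a gap in the original argument. It also shows that the two usual definitions of "sufficiently scattered" cannot be interchanged when the prior is not uniform.

## Appendix A: Proof of Theorem 1

We first verify the standard dual form of (S):

$$
Ut\ge0\quad\Longrightarrow\quad\|t\|\le\mathbf 1^\top t.\tag{5}
$$

For $t\ne0$, put $x=\mathbf 1-t/\|t\|$ and $s=\mathbf 1^\top t/\|t\|$. Then $\mathbf 1^\top x=F-s\ge0$ and

$$
(\mathbf 1^\top x)^2-(F-1)\|x\|^2=(s-1)^2\ge0 .
$$

So $x\in\mathcal C$, and by (S) it is a nonnegative combination of the rows of $U$. Hence $0\le t^\top x=\mathbf 1^\top t-\|t\|$, which proves (5). Applying (5) to $\pm t$ shows that $Ut=0$ forces $t=0$, so $U$ has rank $F$. The same facts hold for $V$.

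Now take any solution of (2), with stacks $\widehat U$ and $\widehat V$. The matrix $UDV^\top=\widehat U\widehat D\widehat V^\top$ has rank $F$. Hence every $\widehat\lambda(f)$ is positive, and there are invertible matrices $T=[t_1,\dots,t_F]$ and $R=[r_1,\dots,r_F]$ with

$$
\widehat U=UT,\qquad\widehat V=VR,\qquad D=T\widehat DR^\top .
$$

All columns of $U$ and of $\widehat U$ sum to $|\mathcal S_1|$, so $\mathbf 1^\top t_f=1$. Since $Ut_f\ge0$, (5) gives $\|t_f\|\le1$. Likewise $\|r_f\|\le1$. Taking the trace of $D=T\widehat DR^\top$ gives

$$
\boxed{\;1=\operatorname{tr}D=\sum_{f}\widehat\lambda(f)\,t_f^\top r_f\;\le\;\sum_f\widehat\lambda(f)=1.\;}
$$

Thus $t_f^\top r_f=1$ for every $f$, which forces $r_f=t_f$ and $\|t_f\|=1$. In summary,

$$
UT\ge0,\qquad\|t_f\|=\mathbf 1^\top t_f=1,\qquad R=T,\qquad D=T\widehat DT^\top.\tag{6}
$$

By (B), each $t_f$ is a coordinate vector, so the invertible matrix $T$ is a permutation matrix. Therefore $\widehat\lambda=T^\top\lambda$, and $\widehat A_n=A_nT$ for $n\in\mathcal S_1\cup\mathcal S_2$.

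For any other $j$, the available marginals give

$$
G_jDA_j^\top=G_jT\widehat D\widehat A_j^\top=G_jDT\widehat A_j^\top .
$$

Since $G_jD$ has rank $F$, it cancels, and $\widehat A_j=A_jT$. ∎

## Appendix B: Proofs of Proposition 1 and Corollary 1

### B.1 Proof of Proposition 1

Let $A_1=A_2=A_3=A$ and $\lambda=(1,1,3)^\top/5$. Define $A$ and $T=[t_1,t_2,t_3]$ by

$$
A=\frac1{10}\begin{bmatrix}0&2&4\\2&0&4\\3&0&1\\3&2&0\\2&3&0\\0&3&1\end{bmatrix},\quad
T=\begin{bmatrix}2/3&3/7&-2/7\\2/3&-2/7&3/7\\-1/3&6/7&6/7\end{bmatrix},\quad\text{so that}\quad
AT=\begin{bmatrix}0&4/14&6/14\\0&6/14&4/14\\1/6&3/14&0\\2/6&1/14&0\\2/6&0&1/14\\1/6&0&3/14\end{bmatrix}.
$$

The second model has $\widehat A_n=AT$ for all $n$ and $\widehat\lambda=(27,49,49)^\top/125$. Direct multiplication gives $T\widehat DT^\top=D$, so all pairwise marginals agree. However, $\Pr(1,2,4)$ equals $0$ in the first model and $3/875$ in the second.

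Take $\mathcal S_1=\{1\}$ and $\mathcal S_2=\{2\}$, with all pairs available. Since $A$ has rank $3$, it remains only to check (S) and (O) for $A$.

The rows of $A$, scaled to sum to one, are the vertices of a hexagon inscribed in the probability simplex, in cyclic order. Consecutive pairs of rows are orthogonal to $t_1,e_2,t_3,e_3,t_2,e_1$, respectively. These six vectors are the inward facet normals of $\operatorname{cone}(A^\top)$, so they generate $\{t:At\ge0\}$. Each such normal $n$ satisfies $\|n\|=\mathbf 1^\top n=1$.

*Condition* (S). Let $x\in\mathcal C$ with $\mathbf 1^\top x=1$, so that $\|x\|^2\le1/2$. For each normal $n$,

$$
n^\top x=\tfrac13+\big(n-\tfrac13\mathbf 1\big)^\top\big(x-\tfrac13\mathbf 1\big)\ge\tfrac13-\sqrt{\tfrac23}\sqrt{\tfrac16}=0 .
$$

Hence $x\in\operatorname{cone}(A^\top)$.

*Condition* (O). Let $Q=[q_1,q_2,q_3]$ be orthogonal with $\operatorname{cone}(A^\top)\subseteq\operatorname{cone}(Q)$. Then $AQ\ge0$, so each $q_f$ is a nonnegative combination of the normals. The triangle inequality gives $1=\|q_f\|\le\mathbf 1^\top q_f$, with equality only if $q_f$ is itself a normal. Equality does hold, because $\sum_f(\mathbf 1^\top q_f)^2=3$.

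No $t_f$ has a zero entry, and the inner products between distinct $t_f$ are $-4/21$ and $24/49$. So no $t_f$ is orthogonal to another normal, and $Q$ is a permutation matrix. ∎

### B.2 Proof of Corollary 1

Appendix A derives (6) without (B), and it uses (B) only to show that $T$ is a permutation matrix. We establish this in each case.

*(a)* If $\lambda$ is uniform, (6) gives $T^\top T=(F\widehat D)^{-1}$. This matrix is diagonal, and its diagonal entries are $\|t_f\|^2=1$. So $T$ is orthogonal. Then $U^\top=T(UT)^\top$ with $UT\ge0$, and (O) applies.

*(b)* By (5), the polytope $\{t:Ut\ge0,\ \mathbf 1^\top t=1\}$ lies in the unit ball. Its points of norm one are therefore vertices. By (6), $T$ belongs to a finite set determined by $U$.

Suppose that $T$ is not a permutation matrix. Then neither is $L=T^{-1}$. Since the columns of $L$ sum to one, some column has two nonzero entries, say in rows $f\ne g$. The $(f,g)$ entry of $\widehat D=LDL^\top$ gives

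$$
\sum_kL(f,k)L(g,k)\lambda(k)=0,
$$

a nontrivial linear equation in $\lambda$. It suffices to exclude one such hyperplane for each of the finitely many $T$. ∎

## Appendix C: Proof of Lemma 1

If $\nu>\sigma/(256\sqrt F\kappa)$, any selection has error at most $2K+\nu\le513\sqrt F\kappa^2\nu$.

Otherwise, put $\tau=32K\nu/\sigma^2\le1/(8\sqrt F)$. We show by induction that, after relabeling, each $y_g$ has two properties:

- $y_g$ is within $\nu$ of $Wh^g$ for a PMF $h^g$ with $h^g(g)\ge1-\tau$.
- $w_g$ is within $\sigma/4$ of $\operatorname{span}(y_1,\dots,y_g)$.

The first property gives $\|y_g-w_g\|\le\nu+2K\tau\le65\kappa^2\nu$, as required.

Assume that both hold for $g\le k$, where $0\le k<F$. Let $P$ project onto $\operatorname{span}(y_1,\dots,y_k)^\perp$. Put $v_g=Pw_g$ and $\rho=\max_g\|v_g\|\le K$. Note that $\|v_g\|\le\sigma/4$ for $g\le k$.

*Step 1: The remaining columns stay apart.* The matrix $B=[h^1,\dots,h^k,e_{k+1},\dots,e_F]$ is within $2\tau\sqrt F\le1/4$ of the identity. The matrix $W'=[y_1,\dots,y_k,w_{k+1},\dots,w_F]$ is within $\sqrt F\nu\le\sigma/4$ of $WB$. Hence $\sigma_{\min}(W')\ge\sigma/2$.

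If $z$ is supported on indices greater than $k$, then $PWz=W'z'$ for some $z'$ that agrees with $z$ on those indices. So $\|PWz\|\ge\sigma\|z\|/2$. In particular,

$$
\rho\ge\sigma/2,\qquad\|v_f-v_g\|^2\ge\sigma^2/2\quad\text{for distinct }f,g>k .
$$

*Step 2: The next point is near one of them.* Let the next point $y$ be within $\nu$ of $Wh$, where $h$ is a PMF. The selection rule gives $\|Py\|\ge\rho-\nu>0$. With $u=Py/\|Py\|$, it follows that

$$
\sum_gh(g)\,u^\top v_g\ge\rho-2\nu.\tag{7}
$$

Choose $f$ to maximize $u^\top v_f$. Then $u^\top v_f\ge\rho-2\nu>\sigma/4$, so $f>k$. For $g>k$ with $g\ne f$, the parallelogram law gives

$$
u^\top v_g\le\Big\|\frac{v_f+v_g}2\Big\|\le\sqrt{\rho^2-\sigma^2/8}\le\rho-\frac{\sigma^2}{16K}.
$$

The final bound also holds for $g\le k$, since then $u^\top v_g\le\sigma/4\le\rho-\sigma/4$. Substituting into (7) gives $(1-h(f))\,\sigma^2/(16K)\le2\nu$, that is, $h(f)\ge1-\tau$.

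Finally, the squared distance from $w_f$ to $\operatorname{span}(y_1,\dots,y_k,y)$ is

$$
\|v_f\|^2-(u^\top v_f)^2\le\rho^2-(\rho-2\nu)^2\le4K\nu\le\sigma^2/16 .
$$

Relabeling $f$ as $k+1$ completes the induction. ∎

## Appendix D: Proof of Theorem 2

Put $\ell=\log(N/\delta)$ and $K=\sigma_{\max}(W)$. We may assume $\eta\le1$. If $Sp^2<16\ell$, then $\zeta>1/4$ and the trivial bound $\|\widehat A_m-A_m\|\le\sqrt{2F}$ suffices. So assume $Sp^2\ge16\ell$, and put $\phi=4\sqrt\ell/(p\sqrt S)$.

*Step 1: Sampling error.* We follow the concentration argument of [1] and add a union bound. By the Chernoff bound, a given pair $j\le M<k$ is observed $n\ge Sp^2/2$ times, except with probability $e^{-Sp^2/8}\le e^{-2\ell}$. Condition on the observation pattern.

The Euclidean error of an empirical PMF from $n$ samples has mean at most $1/\sqrt n$. Changing one sample changes it by at most $c=\sqrt2/n$. McDiarmid's inequality [14] bounds the probability that such a function exceeds its mean by $x$ by $\exp(-2x^2/(nc^2))$. The error is therefore at most $(1+\sqrt{2\ell})/\sqrt n\le\phi$, except with probability $e^{-2\ell}$.

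Apply this to $\widehat X_{jk}$ and to its $Z_k$-marginal. There are at most $N^2/4$ pairs, so the total failure probability is at most $\tfrac34N^2e^{-2\ell}\le\delta$.

*Step 2: Normalization.* Fix $q=(k,i)$. Let $\pi=\Pr(Z_k=i)$, and let $b_j$ be column $i$ of $\widehat X_{jk}$. Step 1 gives

$$
\|b_j-\pi A_jh_q\|\le\phi,\qquad|\mathbf 1^\top b_j-\pi|\le\phi .
$$

Let $\widehat\pi\ge\eta$ be the average of the $M$ numbers $\mathbf 1^\top b_j$, and let $x_q$ stack the vectors $b_j/\widehat\pi$. Then $x_q$ is $M$ times the normalized column, and this common factor does not affect SPA.

We have $|\widehat\pi-\pi|\le\phi$, $\|Wh_q\|\le\sqrt M$ and $MI\ge F$. Hence

$$
\|x_q-Wh_q\|\le\nu_0:=2\sqrt M\phi/\eta\le8\zeta/\sqrt F .
$$

Each block of $x_q$ has $\ell_1$ norm within $2\phi/\eta$ of one. The final normalization therefore moves it by at most $\nu_0$.

*Step 3: Applying SPA.* If $\varepsilon<1$, then by (3), Lemma 1 applies with $\nu=\nu_0+K\varepsilon/\sqrt F\le9\zeta/\sqrt F$. Every column of every $\widehat A_m\Pi-A_m$ has norm at most

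$$
513\sqrt F\kappa^2\nu+\nu_0=O(\kappa^2\zeta).
$$

If $\varepsilon\ge1$, any selection gives column errors at most $2K+2\nu_0=O(\zeta)$. In both cases, passing to the spectral norm costs a factor $\sqrt F$.

*Step 4: Random rows.* Put $s=\varepsilon/(2\beta\sqrt F)$. A uniform point $a$ of the simplex has $a(f)\ge1-s$ with probability $s^{F-1}$. In that case, its posterior $h=Da/(\lambda^\top a)$ satisfies

$$
\|h-e_f\|\le2(1-h(f))\le2\beta s=\varepsilon/\sqrt F .
$$

Hence (3) fails with probability at most $F\exp\big(-(N-M)Is^{F-1}\big)$, which is at most $\delta$ under (4). ∎
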